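# Criteria of calibration for Transductive Confidence Machine with limited feedback and dependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

Nouretdinov and Vovk proved that, for i.i.d. data whose labels arrive only at steps $n_1<n_2<\cdots$, all randomised Transductive Confidence Machines are calibrated in probability exactly when $n_k/n_{k-1}\to1$. We remove the assumption of independence. For identically distributed data that is $r$-dependent, or absolutely regular with an arbitrary mixing rate, we find the necessary and sufficient condition on the feedback; their theorem is the case $r=0$. For $r>0$ the feedback must be neither too rare nor too crowded. Under strong mixing alone, no pattern of feedback guarantees calibration. On the other hand, $n_k/n_{k-1}\to1$ remains the exact criterion for each non-constant stationary process with trivial remote past and finite energy, a class that includes long-memory processes. Nothing beyond symmetry and measurability is assumed about the nonconformity measure.

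## 1 Introduction

We study on-line prediction when some labels are never disclosed, others come late, and successive examples are dependent. We begin with the method and what is known about it, and then describe our results.

Randomised Transductive Confidence Machine (rTCM), now usually called the smoothed full conformal predictor, turns any symmetric way of scoring examples into a set predictor with a chosen significance level $\delta$. If the data is i.i.d. and every label is disclosed at once, its errors are independent and have probability $\delta$ [16]. Their frequency therefore tends to $\delta$, a property called *calibration*.

Nouretdinov and Vovk [11] found how much feedback is needed for this. If labels arrive at steps $n_1<n_2<\cdots$, with any delays, calibration in probability is guaranteed if and only if $n_k/n_{k-1}\to1$. Sufficient conditions for almost sure calibration are also known; see [14, 17]. These results concern i.i.d. or exchangeable data. The proof in [11] compares the predictor with Ryabko's fully informed "ghost" predictor, whose errors are independent. With dependent data they need not be.

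Work on conformal prediction for dependent data has mostly restricted the score or changed the predictor. In [6] the score has to approximate a fixed oracle score. In [3, 12, 18, 19] it is fixed in advance or fitted on a separate part of the data, and [9] treats a modified jackknife under a stability assumption. Adaptive methods adjust the significance level in response to past errors [8], also when feedback is delayed [7]. The bound of [2] applies to arbitrary scores, but it concerns the probability of error at one step, which does not determine the long-run frequency of errors.

Here the predictor is unchanged and the score is arbitrary. Theorem 1 gives the exact condition for calibration under $r$-dependence and under absolute regularity. It shows that feedback can do harm: disclosing the labels at steps $1,4,9,\dots$ guarantees calibration for all identically distributed absolutely regular data, whereas disclosing every label does not, even for stationary 1-dependent data. The harm arises when neighbouring examples can be recognised as neighbours. Theorem 2 shows that under a non-degeneracy assumption excluding this, the criterion of [11] holds as it stands, for every pattern of feedback and without any mixing rate.

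Several ideas are borrowed. Measuring the effect of a transposition in total variation is the method of [2]. Thinning dependent data is classical, and is applied to split conformal prediction in [19]. Our parity scores are adapted from [11]. The i.i.d. sample hidden inside a bag in Lemma 3 is akin to the "privacy blanket" of [1].

## 2 On-line randomised TCM

Examples $z_i=(x_i,y_i)$, each consisting of an object and a label, lie in a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. For a set $S$ of indices we write $z_S=(z_i)_{i\in S}$. If $S$ is finite, $\langle z_S\rangle$ is the corresponding *bag* (multiset). A measurable function of a bag means a symmetric measurable function of its elements.

An rTCM is determined by a *nonconformity measure*, a measurable real function $F$ of a bag and an example. The *scores* of the elements of a bag $M=\langle\zeta_1,\dots,\zeta_k\rangle$ are
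$$\alpha_i=F\bigl(\langle\zeta_j:j\ne i\rangle,\zeta_i\bigr).$$
Given training examples $\zeta_1,\dots,\zeta_{k-1}$, an object $x$ and a level $\delta\in(0,1)$, the rTCM outputs the set of labels $y$ for which, with $\zeta_k=(x,y)$,
$$\#\{i:\alpha_i>\alpha_k\}+\theta\,\#\{i:\alpha_i=\alpha_k\}>k\delta .$$
The number $\theta$ is uniform on $[0,1]$ and is drawn independently for each prediction.

Define
$$\varphi(\zeta_j,M)=\mathbb P_\theta\bigl\{\#\{i:\alpha_i>\alpha_j\}+\theta\,\#\{i:\alpha_i=\alpha_j\}\le k\delta\bigr\}-\delta .$$
The sufficiency proofs use only two properties of rTCM:
$$|\varphi|\le1,\qquad \sum_{j=1}^k\varphi(\zeta_j,M)=0. \tag{1}$$
To check the second, consider a class of $t$ tied scores with $g$ scores above it. Its $t$ probabilities add up to the length of $[g,g+t]\cap[0,k\delta]$, and these lengths add up to $k\delta$.

We write $\operatorname{tv}(X,Y)=\sup_E|\mathbb P\{X\in E\}-\mathbb P\{Y\in E\}|$, and say that $X$ is *within* $\eta$ of $Y$ if $\operatorname{tv}(X,Y)\le\eta$. In that case $|\mathbb Ef(X)-\mathbb Ef(Y)|\le2\eta$ whenever $|f|\le1$. The distance is jointly convex in the two laws, and does not increase when the same Markov kernel is applied to both.

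## 3 Restricted TCM with dependent data

As in [11], a *teaching schedule* is an injective map $\mathcal L:N\to\mathbb N$ on an infinite set $N=\{n_1<n_2<\cdots\}\subseteq\mathbb N$, with $\mathcal L(n)\le n$. The label of example $\mathcal L(n)$ is disclosed after step $n$. The *$\mathcal L$-restricted rTCM* predicts $y_n$ from $x_n$ and the training examples indexed by
$$T_n=\{\mathcal L(m):m\in N,\ m<n\}.$$
Let $e_n$ be the indicator of the event that its prediction set misses $y_n$. We call it *calibrated* for a given data process if $(e_1+\cdots+e_n)/n\to\delta$ in probability for every $\delta\in(0,1)$.

For $r\ge0$ let $\beta(r)$ be the supremum over $t$ of the total variation distance between the joint law of $(z_i)_{i\le t}$ and $(z_i)_{i>t+r}$ and the product of their laws. Among the processes whose terms have a common distribution $P$ (with $\mathbf Z$ and $P$ arbitrary), let

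- $\mathcal D_r$ be the class of *$r$-dependent* ones, those with $\beta(r)=0$;
- $\mathcal D_\infty$ be the class of *absolutely regular* ones, those with $\beta(r)\to0$.

Thus $\mathcal D_0$ consists of the i.i.d. processes. See [5] for background on mixing conditions.

Fix a finite $r$. Two distinct indices are *neighbours* if they differ by at most $r$. An element of a set is *isolated* in it if it has no neighbour there. Let $I_n$ be the set of isolated elements of $T_n$.

A sequence converges *in density* if, for each neighbourhood of the limit, the indices of the terms outside that neighbourhood have density zero. Equivalently, it converges after a set of indices of density zero is discarded. We call $\mathcal L$ *$r$-admissible* if:

- **(A)** $n-\max T_n>r$ for all $n$ outside a set of density zero;
- **(B)** $|I_n|/|T_n|\to1$ in density;
- **(C)** for every $c\in(0,1)$, $\;|I_n\setminus T_{\lceil cn\rceil}|\to\infty$ in density.

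We call it *$\infty$-admissible* if it is $r$-admissible for all finite $r$.

**Theorem 1** *Let $\mathcal L$ be a teaching schedule and $r\in\{0,1,\dots,\infty\}$.*

- *If $\mathcal L$ is $r$-admissible, every $\mathcal L$-restricted rTCM is calibrated for every process in $\mathcal D_r$.*
- *Otherwise some $\mathcal L$-restricted rTCM is not calibrated for some process in $\mathcal D_r$ with binary labels. If $\mathcal L$ is increasing, this process can be taken stationary.*

So at a typical step the new example has to be isolated, nearly all training examples have to be isolated, and many isolated ones must have been disclosed recently.

For $r=0$, conditions (A) and (B) hold automatically, and (C) is equivalent to $n_k/n_{k-1}\to1$. Indeed, if this ratio tends to 1, then so does $n_{k-K}/n_k$ for each $K$, whence
$$|T_n\setminus T_{\lceil cn\rceil}|\to\infty\quad\text{for every }c\in(0,1). \tag{2}$$
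If it does not, there is $c<1$ with $n_k\ge n_{k-1}/c^2$ for infinitely many $k$. For these $k$ we have $T_n=T_{\lceil cn\rceil}$ whenever $n_{k-1}/c<n\le n_{k-1}/c^2$, and such $n$ have positive upper density. Hence the case $r=0$ is the theorem of [11].

**Corollary 1** *Suppose the gaps between consecutive elements of $\mathcal L(N)$ tend to infinity. Then all $\mathcal L$-restricted rTCMs are calibrated for all processes in $\mathcal D_\infty$ if and only if $n_k/n_{k-1}\to1$.*

**Proof** Fix a finite $r$. The set $\mathcal L(N)$ has density zero, which gives (A). The numbers $|T_n\setminus I_n|$ are bounded, which gives (B) and reduces (C) to the case $r=0$. ∎

Here are three examples for $1\le r<\infty$.

- Disclosing every label at once is not $r$-admissible.
- Disclosing every $(r+1)$th label with delay $r$ is $r$-admissible.
- Let $\mathcal L(n)=n$, where $N$ consists of all numbers $i^3$ and $i^3+1$ and of the squares in $\bigcup_j[4^j,2\cdot4^j]$. Then (A), (B) and $n_k/n_{k-1}\to1$ all hold, but (C) fails.

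The next statement shows that Theorem 1 has no analogue for strong mixing.

**Proposition 1** *There are a stationary Markov chain, strongly mixing at a geometric rate, and a nonconformity measure such that, for every $\mathcal L$ and $\delta$, almost surely $e_n=1$ for all large $n$.*

We now turn to processes for which (A) and (B) are not needed. Let $\mathbf Z$ be a standard Borel space and $(z_i)_{i\in\mathbb Z}$ a stationary process with marginal $P$; the predictor works on $z_1,z_2,\dots$. The process is *regular* if its remote past $\bigcap_\ell\sigma(z_i:i<-\ell)$ is trivial. This is weaker than strong mixing [5]. It has *finite energy* if the conditional law of $z_0$ given $(z_i)_{i\ne0}$ almost surely has the same null sets as $P$. The term comes from percolation theory [10].

**Theorem 2** *Let $\mathcal L$ be a teaching schedule. Fix a regular stationary process with finite energy whose marginal is not a point mass.*

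- *If $n_k/n_{k-1}\to1$, every $\mathcal L$-restricted rTCM is calibrated for this process.*
- *Otherwise some $\mathcal L$-restricted rTCM is not calibrated for this process.*

In the first parts of both theorems, the proofs give convergence in mean square, uniformly in $F$ and $\delta$.

Besides non-constant i.i.d. processes, Theorem 2 covers the following.

- Stationary Markov chains with a strictly positive transition density $p$. The conditional density of $z_0$ is proportional to $p(z_{-1},\cdot)\,p(\cdot,z_1)$. The chain is regular because it converges to $P$ in total variation from $P$-almost every state [15, Theorem 1].
- Any regular stationary process in $\mathbb R^d$ observed with independent non-degenerate i.i.d. Gaussian noise, however small. A pair of independent regular processes is regular, and the conditional law of $z_0$ is a mixture of laws with positive Lebesgue densities.
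- Real stationary Gaussian processes with a spectral density $f$ such that $1/f$ is integrable, for example fractional Gaussian noise. Integrability of $1/f$ makes the conditional variance of $z_0$ given the other terms positive. It also makes $\log f$ integrable, so that the process is a one-sided moving average of i.i.d. variables [13] and hence regular.

Finite energy fails when objects contain exact copies of earlier labels, a situation that Theorem 1 allows. Theorem 1 also shows that finite energy cannot be dropped from Theorem 2.

Nor can regularity be replaced by ergodicity. Take independent bits whose means alternate between $1/4$ and $3/4$, with a uniformly random phase. Disclose the labels at even steps, use the bit as its own score, and let $\delta=1/8$. The error frequency tends to $2\delta$ or $2\delta/3$, according to the phase.

## 4 Proof that admissibility is sufficient

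Put
$$D_n=\varphi\bigl(z_n,\langle z_{T_n\cup\{n\}}\rangle\bigr),\qquad \rho_n(c)=\max_{1\le m\le cn}|\mathbb E(D_mD_n)|,$$
where an empty maximum is 0. The first lemma holds for any data process.

**Lemma 1** *For all $t\ge1$ and $c\in(0,1)$,*
$$\mathbb E\Bigl(\frac1t\sum_{n=1}^t(e_n-\delta)\Bigr)^2\le\frac1t+2(1-c)+\frac2t\sum_{n=1}^t\rho_n(c).$$

**Proof** Given the data, the variables $e_n-\delta$ are independent with means $D_n$. So $\mathbb E(e_m-\delta)(e_n-\delta)=\mathbb E(D_mD_n)$ for $m\ne n$. For each $n$, the sum of these terms over $m<n$ is at most $(1-c)n+n\rho_n(c)$. Each diagonal term is at most 1. ∎

Now let the $z_i$ have a common distribution $P$. Fix a finite $r$ and write $\beta=\beta(r)$.

**Lemma 2** *If $m<n-r$, $\;n-\max T_n>r$ and $u:=|I_n\setminus T_m|\ge2$, then*
$$|\mathbb E(D_mD_n)|\le24\beta+\sqrt{\frac1{u-1}+48\beta+\Bigl(\frac{|T_n|-|I_n|}{|I_n|}\Bigr)^2}.$$

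**Proof** Let $i$ be isolated in a finite set $S'$. Let $X$ and $Y$ be the parts of $z_{S'}$ before and after $i$. The law of $(X,z_i,Y)$ is within $2\beta$ of the product of the three marginal laws, and the law of $(X,Y)$ is within $\beta$ of the product of its two. So replacing $z_i$ by an independent draw from $P$ changes the law of $z_{S'}$ by at most $3\beta$.

After two such replacements the law is invariant under transposing the two replaced coordinates. Therefore transposing two isolated coordinates changes the law of $z_{S'}$ by at most $12\beta$. It changes the expectation of a function bounded by 1 by at most $24\beta$.

Let $S=T_n\cup\{n\}$ and $s_i=\varphi(z_i,\langle z_S\rangle)$ for $i\in S$, so that $s_n=D_n$. All elements of $J=I_n\cup\{n\}$ are isolated in $S$. Any ordered pair of distinct elements of $J$ can be moved to any other by at most two transpositions within $J$. Hence each $\mathbb E(s_is_j)$, for $i\ne j$ in $J$, exceeds the average of these quantities by at most $48\beta$. By (1), $|\sum_{i\in J}s_i|\le|S\setminus J|=|T_n|-|I_n|$. It follows that
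$$\mathbb E(s_is_j)\le48\beta+\frac{\mathbb E\bigl(\sum_{l\in J}s_l\bigr)^2}{|J|(|J|-1)}\le48\beta+\Bigl(\frac{|T_n|-|I_n|}{|I_n|}\Bigr)^2. \tag{3}$$

Let $B=\{n\}\cup\{i\in I_n\setminus T_m:|i-m|>r\}$. At most two elements of $I_n$ lie in $[m-r,m+r]$, so $|B|\ge u-1$. The elements of $B$ are isolated in $S\cup\{m\}$ and lie outside $T_m\cup\{m\}$. Transposing $n$ with $i\in B$ thus leaves $D_m$ unchanged and turns $s_n$ into $s_i$. Averaging over $i\in B$ gives
$$|\mathbb E(D_mD_n)|\le24\beta+\mathbb E\Bigl|\frac1{|B|}\sum_{i\in B}s_i\Bigr|.$$
Apply the Cauchy–Schwarz inequality, expand the square and use (3). ∎

Suppose $\mathcal L$ is $r$-admissible. For $m\le cn$ we have $T_m\subseteq T_{\lceil cn\rceil}$, and also $m<n-r$ once $n$ is large. Since $\rho_n(c)\le1$, Lemma 2 and (A)–(C) give
$$\limsup_{t\to\infty}\frac1t\sum_{n=1}^t\rho_n(c)\le24\beta(r)+\sqrt{48\beta(r)} .$$
For a process in $\mathcal D_r$ the right-hand side is zero. For a process in $\mathcal D_\infty$ and an $\infty$-admissible schedule, the inequality holds for every $r$, so the left-hand side is again zero. Lemma 1 with $c\to1$ proves the first part of Theorem 1.

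## 5 Proof that admissibility is necessary

As $\mathcal D_r\subseteq\mathcal D_\infty$, it is enough to consider finite $r$. We construct a process in which neighbours can be recognised from the bag.

Let $v_{i,d}$, for $i\in\mathbb Z$ and $1\le d\le r$, be independent and uniform on $\mathbb R/\mathbb Z$. Set $\sigma=0$ if $\mathcal L$ is increasing and $\sigma=1$ otherwise. For $i\ge1$ let
$$x_i=(v_{i,1},\dots,v_{i,r},w_{i,1},\dots,w_{i,r}),\qquad w_{i,d}=v_{i-d,d}+\frac{\sigma}{i+1}.$$
(For $r=0$ the object is constant.) The labels are i.i.d., independent of the objects, and equal to 1 and 0 with probabilities $p(1)=1/4$ and $p(0)=3/4$. This process belongs to $\mathcal D_r$, and is stationary when $\sigma=0$.

Almost surely, for all $i,j,d$, the difference $w_{j,d}-v_{i,d}$ is rational exactly when $j=i+d$, and then it equals $\sigma/(j+1)$. A nonconformity measure applied to $z_i$ in the bag $\langle z_S\rangle$ can therefore determine whether $i$ has a left or a right neighbour in $S$. It can do the same for every other element of the bag. If $\sigma=1$, it can also determine the index of every non-isolated element.

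Assume that all $\mathcal L$-restricted rTCMs are calibrated for this process, and take $\delta=1/8$. The errors are bounded, so each of these rTCMs satisfies
$$\mathbb E\Bigl|\sum_{n=1}^t(e_n-\delta)\Bigr|=o(t). \tag{4}$$
We deduce (B), (A) and (C) in turn. At step $n$ write $S=T_n\cup\{n\}$ and $k=|S|$, and let $g_n$ be the number of elements of $S$ with a right neighbour in $S$. At most $2g_n$ elements of $S$ are non-isolated.

*Condition (B).* Give score 0 to the elements with a right neighbour and score 1 to the others. The new example has score 1, so
$$\mathbb Ee_n=\min\Bigl(1,\frac{k\delta}{k-g_n}\Bigr)\ge\delta\Bigl(1+\frac{g_n}k\Bigr).$$
By (4), $g_n/k\to0$ in density. This implies (B).

*Condition (A).* Give score 1 to the non-isolated elements and score 0 to the others. Outside a set of steps of density zero we have $2g_n\le k\delta$. At such a step an error is certain if $n-\max T_n\le r$, and otherwise has probability at least $\delta-2g_n/k$. By (4), the steps with $n-\max T_n\le r$ have density zero.

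*Condition (C).* Suppose it fails. Then there are $c\in(0,1)$, an integer $K$ and a set $E$ of positive upper density such that $|I_n\setminus T_{\lceil cn\rceil}|\le K$ for $n\in E$.

Write $\Delta_m=(m,m/c]\cap\mathbb N$. If $|E\cap\Delta_m|$ were $o(m)$, summing over geometrically growing $m$ would show that $E$ has density zero. So there are $\gamma>0$ and an infinite set $\mathcal M$ such that $|E\cap\Delta_m|\ge\gamma m$ for $m\in\mathcal M$. Since $|T_n|\to\infty$, we can thin $\mathcal M$ so that no bag size occurs in two different windows $\Delta_m$, $m\in\mathcal M$. Within these windows, the nonconformity measure can then read off $m$ from the size of the bag.

For such a bag we declare some indices *counted*, and define a set $R_m\subseteq T_m$.

- If $\sigma=1$, an index is counted when it is isolated in $S$ or belongs to $T_m$. Put $R_m=T_m$.
- If $\sigma=0$, an index is counted when it is isolated in $S$. Put $R_m=I_m\setminus\{\max T_m\}$.

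In both cases the counted elements can be recognised from the bag. Let the score $\alpha_i$ of $z_i$ be the sum modulo 2 of the labels $y_j$ over counted $j\ne i$. For bags of all other sizes let the scores be 0.

Let $n\in\Delta_m$ be isolated in $S$. Then the counted training indices form the set $I_n\cup R_m$, and
$$|I_n\setminus R_m|\le K+1\quad\text{if also }n\in E. \tag{5}$$
For $\sigma=1$ this follows from $T_{\lceil cn\rceil}\subseteq T_m$. For $\sigma=0$, note in addition that all elements of $T_n\setminus T_m$ exceed $\max T_m$, so that $R_m\subseteq I_n\cap T_m\subseteq I_m$.

For $i\in I_n$ we have $\alpha_i=\alpha_n$ exactly when $y_i=y_n$. Let $n\to\infty$ through the windows, avoiding the exceptional sets of density zero in (A) and (B). By the law of large numbers, the fraction of scores equal to $\alpha_n$ is $p(y_n)+o(1)$ in probability. Since $\delta<1/4$,
$$\mathbb P\{e_n=1\mid\text{data}\}-\frac{\delta\,\alpha_n}{p(y_n)}\to0\quad\text{in }L^1 .$$

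Let $A_m$ be the event that $\sum_{i\in R_m}y_i$ is even. A sum of $l$ labels is odd with probability $(1-2^{-l})/2$. Thus $\mathbb P(A_m)\ge1/2$ and
$$\mathbb E(\alpha_n\mid A_m)=\tfrac12\bigl(1-2^{-|I_n\setminus R_m|}\bigr).$$
The label $y_n$ is independent of the training labels, and $\mathbb E(1/p(y_n))=2$. Consequently
$$\mathbb E(e_n-\delta\mid A_m)=-\delta\,2^{-|I_n\setminus R_m|}+o(1).$$
The main term is never positive, and only $o(m)$ steps of $\Delta_m$ were excluded. By (5),
$$\mathbb E\Bigl(\sum_{n\in\Delta_m}(e_n-\delta)\Bigm|A_m\Bigr)\le-\delta\,2^{-K-1}\gamma m+o(m),\qquad m\in\mathcal M .$$
As $\mathbb P(A_m)\ge1/2$, this contradicts (4). Theorem 1 is proved.

**Proof of Proposition 1** Let the label be constant and $x_i=(g_i^1,g_i^2,\dots)\in\{-1,1\}^{\mathbb N}$. The coordinates are independent stationary Markov chains, each changing sign with probability $1/4$ at every step.

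Products of finitely many coordinates form an orthonormal basis of $L^2(P)$. A product of $l$ coordinates is an eigenfunction of the transition operator with eigenvalue $2^{-l}$. So functions of $x_i$ and of $x_{i+n}$ have correlation at most $2^{-n}$ in absolute value. By the Markov property, the chain is strongly mixing at a geometric rate.

By the strong law of large numbers, $L^{-1}\sum_{l\le L}g_i^lg_j^l\to2^{-|i-j|}$ almost surely, so the pair $z_i,z_j$ determines $|i-j|$. We can therefore use the score $\alpha_i=\max_{j\in S}|i-j|$. Only the first and the last element of $S$ attain the largest score, and the new example is the last. It is an error whenever $(|T_n|+1)\delta\ge2$. ∎

## 6 Proof that $n_k/n_{k-1}\to1$ is sufficient under finite energy

A transposition may now change the law of the data considerably. We show instead that, inside a large bag, a few examples can be replaced by independent ones with little change in the law.

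Let $q_i$ be the conditional density, with respect to $P$, of $z_i$ given all the other examples. The $q_i$ form a stationary sequence of random elements of the separable space $L^1(P)$, whose norm we denote by $\|\cdot\|$. They are almost surely positive densities, and $\mathbb Eq_i=1$. Put
$$q_i^\ell=\mathbb E\bigl(q_i\bigm|z_j:0<|j-i|\le\ell\bigr).$$

Let $f_i$ be the shifts of a bounded function of the trajectory. Regularity implies $\operatorname{cov}(f_0,f_i)\to0$: approximate $f_0$ by a function of finitely many examples and use backward martingale convergence. Expanding the variance, we obtain, as in [4],
$$\sup_{|C|=s}\mathbb E\Bigl|\frac1s\sum_{i\in C}f_i-\mathbb Ef_0\Bigr|\to0\qquad(s\to\infty), \tag{6}$$
the supremum being over all $s$-element subsets of $\mathbb Z$. We also need the following three quantities to tend to zero:
$$a(s)=\sup_{|C|=s}\mathbb E\Bigl\|\frac1s\sum_{i\in C}q_i-1\Bigr\|,\qquad
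\lambda(\ell)=\mathbb E\|q_0-q_0^\ell\|,\qquad
b(\ell)=\mathbb E\bigl\|\mathbb E(q_0\mid z_i:i<-\ell)-1\bigr\|.$$
Approximating $q_0$ in mean by a random element with finitely many values reduces these limits to, respectively, (6), martingale convergence, and backward martingale convergence with a trivial limiting $\sigma$-algebra.

Let $\xi_i$, $i\in\mathbb Z$, be *ghost examples*, drawn from $P$ independently of each other and of the data. Write $z^W$ for the sequence $z$ with $z_i$ replaced by $\xi_i$ for $i\in W$. For finite $B$ let
$$V_B(z)=\bigl(z_{\mathbb Z\setminus B},\langle z_B\rangle\bigr).$$
This is the data with the order inside $B$ forgotten.

**Lemma 3** *As $K\to\infty$,*
$$\varepsilon(K):=\sup\bigl\{\operatorname{tv}\bigl(V_B(z),V_B(z^{\{j\}})\bigr):j\in B,\ K\le|B|<\infty\bigr\}\to0 .$$

**Proof** By separability, $q_0$ almost surely lies in the support of its own law. So this support contains a positive density $h$. Let $Q=hP$.

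For a density $g$, let $\psi_R(g)$ be the total variation distance between two bags of $R+1$ independent examples: one drawn entirely from $Q$, the other with $R$ examples from $Q$ and one from $gP$. The likelihood ratio of the second bag to the first is
$$\frac1{R+1}\sum_{i=0}^R\frac{g(\zeta_i)}{h(\zeta_i)} .$$
By the law of large numbers in $L^1$, $\psi_R(g)\to0$ as $R\to\infty$. Also $|\psi_R(g)-\psi_R(g')|\le\|g-g'\|$.

Fix $\eta\in(0,1)$ and make three choices, in this order.

1. By bounded convergence, choose $R\ge1$ with $\mathbb E\psi_R(q_0)+\psi_R(1)\le\eta$. Put $\tau=\eta/R$.
2. The event $\|q_0-h\|<\tau$ has positive probability. By (6), choose $s$ so that any $s$-element set contains, with probability at least $1-\eta$, at least $R$ indices $i$ with $\|q_i-h\|<\tau$.
3. Choose $\ell$ with $s\lambda(\ell)\le\eta\tau$.

Let $j\in B$ and $|B|\ge(s+1)(2\ell+1)$. Select greedily an $s$-element set $C\subseteq B\setminus\{j\}$ such that the elements of $C\cup\{j\}$ are more than $\ell$ apart. The densities $q_i^\ell$, $i\in C\cup\{j\}$, are then functions of $Y=z_{\mathbb Z\setminus(C\cup\{j\})}$.

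Let $H$ consist of the first $R$ indices $i\in C$ with $\|q_i^\ell-h\|<2\tau$, or of all such indices if there are fewer. This set is a function of $Y$. By Markov's inequality,
$$\mathbb P\{|H|<R\}\le\eta+s\lambda(\ell)/\tau\le2\eta. \tag{7}$$

For $i\in C$, let $\Gamma_i$ be the kernel that redraws $z_i$ from $Q$ if $i\in H$ and does nothing otherwise. Let $\Gamma_j$ redraw $z_j$ from $q_j^\ell P$. None of these kernels changes $Y$. Conditioning on all coordinates but the $i$th shows that $\Gamma_i$, $i\in C$, changes the law of $z$ by at most
$$\mathbb E\bigl(\mathbf 1_{i\in H}\|q_i-h\|\bigr)\le\lambda(\ell)+2\tau\,\mathbb P\{i\in H\}.$$
Similarly, $\Gamma_j$ changes it by at most $\lambda(\ell)$. By the triangle inequality and contraction, a composition of these kernels changes the law of $z$ by at most the sum of the individual bounds.

Let $z'$ result from applying all $\Gamma_i$, $i\in C$, to $z$, and let $z''$ result from then applying $\Gamma_j$. Since $|H|\le R$, we have $\operatorname{tv}(z,z')\le s\lambda(\ell)+2\tau R\le3\eta$. Therefore
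$$\operatorname{tv}\bigl(z^{\{j\}},(z')^{\{j\}}\bigr)\le3\eta,\qquad \operatorname{tv}(z,z'')\le4\eta. \tag{8}$$

Now condition on $Y$ and $z_{C\setminus H}$, which are common to $z''$ and $(z')^{\{j\}}$, and suppose $|H|=R$. In both sequences the coordinates in $H\cup\{j\}$ are conditionally independent, and those in $H$ have law $Q$. The $j$th has law $q_j^\ell P$ in the first sequence and $P$ in the second. The map $V_B$ depends on these coordinates only through their bag. Using (7), we get
$$\operatorname{tv}\bigl(V_B(z''),V_B((z')^{\{j\}})\bigr)\le2\eta+\mathbb E\psi_R(q_j^\ell)+\psi_R(1)\le4\eta .$$
Together with (8), this gives $\varepsilon(K)\le11\eta$ for $K\ge(s+1)(2\ell+1)$. ∎

**Corollary 2** *For finite $B$ and $W\subseteq B$,*
$$\operatorname{tv}\bigl(V_B(z),V_B(z^W)\bigr)\le|W|\,\varepsilon(|B|-|W|).$$

**Proof** Replace the elements of $W$ one at a time. Suppose $W'$ has been replaced and $j$ is next, and put $B_j=(B\setminus W)\cup\{j\}$. Then $V_B(z^{W'})$ and $V_B(z^{W'\cup\{j\}})$ are obtained from $V_{B_j}(z)$ and $V_{B_j}(z^{\{j\}})$ by the same kernel. ∎

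Let $\Pi$ be the kernel that draws a uniformly random element from a bag and returns the pair (remaining bag, drawn element). The next lemma says that the drawn element is nearly a ghost.

**Lemma 4** *As $K\to\infty$,*
$$\pi(K):=\sup\bigl\{\operatorname{tv}\bigl(\Pi\langle z_S\rangle,(\langle z_{S\setminus\{j\}}\rangle,\xi_j)\bigr):j\in S,\ K\le|S|<\infty\bigr\}\to0 .$$

**Proof** Fix $s$, let $K>s+1$, and write $\varepsilon=\varepsilon(K-s-1)$. For an $s$-element set $C\subseteq S\setminus\{j\}$, let $M_C$ be the bag formed by $z_{S\setminus C}$ and $s-1$ ghosts other than $\xi_j$.

For each $i\in C$, Corollary 2 with $B=S\setminus\{i\}$ and $W=C\setminus\{i\}$ shows that $(\langle z_{S\setminus\{i\}}\rangle,z_i)$ is within $s\varepsilon$ of $(M_C,z_i)$.

Now take $i$ uniform on $C$, independently of everything else. The conditional density of $z_i$ given $z_{\mathbb Z\setminus C}$ is $\mathbb E(s^{-1}\sum_{l\in C}q_l\mid z_{\mathbb Z\setminus C})$. Hence $(M_C,z_i)$ is within $a(s)$ of $(M_C,\xi_j)$.

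Finally, consider the bag formed by $z_{S\setminus(C\cup\{j\})}$ and $s$ ghosts. By Corollary 2, it is within $\varepsilon$ of $M_C$ and within $s\varepsilon$ of $\langle z_{S\setminus\{j\}}\rangle$. Altogether, for $i$ uniform on $C$, the pair $(\langle z_{S\setminus\{i\}}\rangle,z_i)$ is within $a(s)+(2s+1)\varepsilon$ of $(\langle z_{S\setminus\{j\}}\rangle,\xi_j)$.

The law of $\Pi\langle z_S\rangle$ is that of $(\langle z_{S\setminus\{i\}}\rangle,z_i)$ with $i$ uniform on $S$. All but at most $s$ elements of $S$ can be partitioned into sets $C$ as above. By convexity,
$$\pi(K)\le s/K+a(s)+(2s+1)\,\varepsilon(K-s-1).$$
Let $K\to\infty$ and then $s\to\infty$. ∎

**Lemma 5** *There is a function $\omega(K)\to0$, depending only on the process, with the following property. Let $T$ and $A$ be finite sets of integers with $T\subset(-\infty,n)$, $A\subset(-\infty,n-K)$ and $|T\setminus A|\ge K$. Then, for every measurable $G$ with $|G|\le1$,*
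$$\bigl|\mathbb E\bigl[G(z_A)\,\varphi(z_n,\langle z_{T\cup\{n\}}\rangle)\bigr]\bigr|\le\omega(K).$$

**Proof** Fix $\ell\ge1$, let $K>\ell$, and write $\varepsilon=\varepsilon(K-\ell)$. Let $W$ consist of the $\ell$ largest elements of $B=T\setminus A$. It contains $T\cap[n-\ell,n-1]$.

The triple $(z_A,\langle z_T\rangle,z_n)$ is a function of $V_B(z)$. By Corollary 2 it is within $\ell\varepsilon$ of $(z_A,\langle z^W_T\rangle,z_n)$. The first two components of this new triple involve only ghosts and examples with indices below $n-\ell$. So it is within $b(\ell)$ of $(z_A,\langle z_T^W\rangle,\xi_n)$.

Let $M$ be the bag $\langle z^W_T\rangle$ with $\xi_n$ added. The expectation in the lemma thus differs by at most $2\ell\varepsilon+2b(\ell)$ from
$$\mathbb E\bigl[G(z_A)\varphi(\xi_n,M)\bigr]=\mathbb E\Bigl[G(z_A)\,\frac1{\ell+1}\sum_{i\in W\cup\{n\}}\varphi(\xi_i,M)\Bigr], \tag{9}$$
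where the equality holds because the ghosts are i.i.d. and independent of $z$. Fix $j\in W$ and put $\kappa=\mathbb E[\varphi(\xi_j,M)\varphi(\xi_n,M)]$. By the Cauchy–Schwarz inequality, the square of (9) is at most $(\ell+1)^{-1}+\max(\kappa,0)$.

It remains to bound $\kappa$. It is the expectation of a function, bounded by 1, of the triple $(\langle z^W_{T\setminus\{j\}}\rangle,\xi_j,\xi_n)$. By Corollary 2, this triple is within $\ell\varepsilon$ of $(\langle z_{T\setminus\{j\}}\rangle,\xi_j,\xi_n)$. Apply Lemma 4 first to $T\cup\{n\}$ and then to $T$. It shows that the latter triple is within $2\pi(K)$ of the result of drawing two elements without replacement from $\langle z_{T\cup\{n\}}\rangle$.

For two elements drawn in this way from any bag, the expected product of their $\varphi$-values is at most zero, because (1) gives $\sum_{i\ne i'}\varphi_i\varphi_{i'}=-\sum_i\varphi_i^2$. Hence $\kappa\le2\ell\varepsilon+4\pi(K)$.

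The quantity in the lemma is therefore at most
$$2\ell\,\varepsilon(K-\ell)+2b(\ell)+\sqrt{(\ell+1)^{-1}+2\ell\,\varepsilon(K-\ell)+4\pi(K)} .$$
Let $\omega(K)$ be the minimum of 1 and these bounds over $1\le\ell<K$. Then $\limsup_K\omega(K)\le2b(\ell)+(\ell+1)^{-1/2}$ for every $\ell$, so $\omega(K)\to0$. ∎

Suppose now that $n_k/n_{k-1}\to1$, and fix $c\in(0,1)$. For $m\le cn$, apply Lemma 5 with $T=T_n$, $A=T_m\cup\{m\}$ and $G(z_A)=D_m$. We have
$$n-\max A\ge(1-c)n,\qquad |T\setminus A|\ge|T_n\setminus T_{\lceil cn\rceil}|-1 .$$
Both lower bounds tend to infinity, the second by (2). Thus $\rho_n(c)\to0$, and Lemma 1 with $c\to1$ proves the first part of Theorem 2.

## 7 Proof that $n_k/n_{k-1}\to1$ is necessary under finite energy

Choose a measurable $E\subset\mathbf Z$ with $0<P(E)<1$, and a level $\delta<\min(P(E),1-P(E))$. Let the score of an example be the number, modulo 2, of the other elements of the bag that lie in $E$.

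At steps $n_{k-1}<n\le n_k$ the same $k-1$ training examples are used. Let $A_k$ be the event that the number of them in $E$ is even, and that more than $k\delta$ of them lie in each of $E$ and $\mathbf Z\setminus E$.

Put $\chi=\mathbb P\{z_0\in E\mid z_i:i\ne0\}$. By finite energy, $0<\chi<1$ almost surely. Conditioning on all examples except one training example shows that the number in $E$ is even with probability at least $\mathbb E\min(\chi,1-\chi)>0$. By (6), the other requirement in $A_k$ holds with probability tending to 1. So $\liminf_k\mathbb P(A_k)>0$.

On $A_k$, at each of these steps, the new example has score 0. Every training example on the opposite side of the partition $\{E,\mathbf Z\setminus E\}$ has score 1, and there are more than $k\delta$ of them. No error is made at any of these steps, and therefore
$$\mathbb E\Bigl|\sum_{n=n_{k-1}+1}^{n_k}(e_n-\delta)\Bigr|\ge\delta\,(n_k-n_{k-1})\,\mathbb P(A_k).$$
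If this rTCM is calibrated, the left-hand side is $o(n_k)$, as in (4). Then $n_k-n_{k-1}=o(n_k)$, which means that $n_k/n_{k-1}\to1$. This completes the proof of Theorem 2.

## References

[1] Borja Balle, James Bell, Adrià Gascón, and Kobbi Nissim. The privacy blanket of the shuffle model. In *Advances in Cryptology (CRYPTO)*, 2019.

[2] Rina Foygel Barber, Emmanuel J. Candès, Aaditya Ramdas, and Ryan J. Tibshirani. Conformal prediction beyond exchangeability. *Annals of Statistics*, 51, 2023.

[3] Rina Foygel Barber and Ashwin Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471, 2025.

[4] J. R. Blum and D. L. Hanson. On the mean ergodic theorem for subsequences. *Bulletin of the American Mathematical Society*, 66, 1960.

[5] Richard C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2, 2005.

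[6] Victor Chernozhukov, Kaspar Wüthrich, and Yinchu Zhu. Exact and robust conformal inference methods for predictive machine learning with dependent data. In *Conference on Learning Theory*, 2018. arXiv:1802.06300.

[7] Lama El Halabi and Adam Brandt. Adaptive conformal inference under delayed feedback: coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251, 2026.

[8] Isaac Gibbs and Emmanuel J. Candès. Adaptive conformal inference under distribution shift. In *Advances in Neural Information Processing Systems*, 2021.

[9] Hanyang Jiang, Rina Foygel Barber, Ashwin Pananjady, and Yao Xie. Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292, 2026.

[10] C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. *Journal of Statistical Physics*, 26, 1981.

[11] Ilia Nouretdinov and Vladimir Vovk. Criterion of calibration for Transductive Confidence Machine with limited feedback. On-line Compression Modelling Project, Working Paper 6, 2003. Journal version: *Theoretical Computer Science*, 364, 2006.

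[12] Roberto I. Oliveira, Paulo Orenstein, Thiago Ramos, and João Vitor Romano. Split conformal prediction and non-exchangeable data. *Journal of Machine Learning Research*, 25, 2024.

[13] Yu. A. Rozanov. *Stationary Random Processes*. Holden-Day, 1967.

[14] Daniil Ryabko, Vladimir Vovk, and Alex Gammerman. Online region prediction with real teachers. On-line Compression Modelling Project, Working Paper 7, 2003.

[15] Luke Tierney. Markov chains for exploring posterior distributions. *Annals of Statistics*, 22, 1994.

[16] Vladimir Vovk. On-line Confidence Machines are well-calibrated. In *Proceedings of the 43rd Annual Symposium on Foundations of Computer Science*, 2002.

[17] Vladimir Vovk, Alex Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, 2005; second edition, 2022.

[18] Percy S. Zhai, Maggie Cheng, and Wei Biao Wu. Conformal coverage of time series: validity and inference. arXiv:2609.33868, 2026.

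[19] Frédéric Zheng and Alexandre Proutiere. Conformal predictions under Markovian data. arXiv:2407.15277, 2024.
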